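# Three Moments Are Necessary and Sufficient for the $\epsilon^{-3}$ Rate in Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Xie, Deng, Ge and Ye (2023) find an $\epsilon$-stationary policy from $\mathcal O(\epsilon^{-3})$ trajectories, assuming a fourth moment of the policy score and a second moment of its Jacobian in place of pointwise bounds. We determine how far these moment orders can be lowered. Suppose that costs are bounded, the horizon $H\ge2$ is fixed, and the two orders are $p$ and $p/2$, where $p\ge 2$. If the objective has a Lipschitz Hessian, the dimension-free minimax number of trajectories is $\epsilon^{-\max\{3,(9-p)/2\}}$, up to logarithmic factors. Without a Lipschitz Hessian it is $\epsilon^{-\max\{3,2p/(p-1)\}}$, again up to logarithmic factors. In both cases the exponent $3$ is attainable exactly when $p\ge3$. The lower bounds hold for every randomized algorithm that samples episodes from the initial distribution, even if it knows the policy class and chooses its actions freely. They use finite Markov decision processes with $\mathcal O(\log^2(1/\epsilon))$ policy parameters.

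## 1 Introduction

Policy gradient (PG) methods (Williams, 1992) estimate the gradient of the expected cost through the score $\nabla\log\pi_\theta$, so their sample complexity depends on the tails of the score. Yuan et al. (2022) showed that a second moment of the score and a first moment of its Jacobian let vanilla PG reach an $\epsilon$-first-order stationary point (FOSP) with $\mathcal O(\epsilon^{-4})$ trajectories. Variance reduction gives $\mathcal O(\epsilon^{-3})$, but its first analyses required pointwise bounds on both derivatives (Shen et al., 2019; Xu et al., 2020).

Liu et al. (2023) replaced these pointwise bounds by a fourth moment of the score and a second moment of its Jacobian. Under a Lipschitz Hessian and a subspace condition on the iterates, their trust region methods DR-SOPO and DVR-SOPO have complexities $\mathcal O(\epsilon^{-3.5})$ and $\mathcal O(\epsilon^{-3})$. Their full-dimensional variant reaches a second-order stationary point (SOSP) without the subspace condition. The fourth moment is natural in their analysis, because the Hessian estimator is quadratic in the score and its variance must be finite.

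In this paper, we ask how far that assumption can be weakened and what is lost beyond that point. We consider moments of orders $p$ and $p/2$, so that $p=2$ corresponds to Yuan et al. and $p=4$ to Liu et al. All results are for bounded costs and a fixed horizon $H\ge 2$.

- First, we prove that $p<3$ rules out the $\epsilon^{-3}$ rate. For $2\le p<3$, every algorithm needs $\tilde\Omega(\epsilon^{-(9-p)/2})$ trajectories even with a Lipschitz Hessian, and $\tilde\Omega(\epsilon^{-2p/(p-1)})$ without one. The former exponent moves linearly between the two exponents $3.5$ and $3$ of Liu et al.
- Second, we give a dyadic variance-reduced method (DyVR-PO) that attains both exponents. It uses $\mathcal O(\epsilon^{-3})$ trajectories for $p>3$ and $\mathcal O(\epsilon^{-3}\log^2(1/\epsilon))$ for $p=3$, which is also optimal up to logarithmic factors.
- Finally, we show that under a Lipschitz Hessian, the full-dimensional SOSP guarantee of Liu et al. already holds at $p=3$, with additional logarithmic factors in $1/\epsilon$ and the dimension.

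**Comparison with oracle lower bounds.** The rate $\epsilon^{-3}$ is usually called optimal by analogy with stochastic optimization (Arjevani et al., 2020, 2023). Paczolay et al. (2026) prove $\Omega(\epsilon^{-4})$ and $\Omega(\epsilon^{-3})$ bounds in a black-box policy model that hides states and actions and lets rewards depend on $\theta$. They note that these do not apply directly to interaction with a Markov decision process (MDP). In an MDP the learner knows the entire map $\theta\mapsto\pi_\theta$. Moreover, the objective is bounded, so it has approximate stationary points within distance $\mathcal O(1/\epsilon)$ of every parameter. Our construction hides all of them, including maxima and saddles, using only unknown transition probabilities.

### 1.1 More on Related Work

**Heavy-tailed derivatives.** Sadiev et al. (2025) study stochastic gradients and Hessians with a common moment order in $(1,2]$, and Fradin et al. (2025) allow two different orders. Their lower bounds concern zero-respecting oracle algorithms. In our setting, the usual balancing of a single-scale recursion, based on the gradient variance and a Hessian moment of order $p/2\le 2$, gives $\epsilon^{-2-4/p}$. This is $\epsilon^{-10/3}$ at $p=3$. We do better by using the higher moment of the gradient together with the lower moment of the Hessian.

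**Variance reduction.** Our difference estimator uses defensive importance sampling (Owen and Zhou, 2000), which Paczolay et al. (2026) brought to variance-reduced PG. Binary trees of gradient differences appear in private optimization (Asi et al., 2021; Arora et al., 2023), and our batch sizes follow the multilevel rule of Giles (2008). One of our inner loops is the implicit gradient transport of Cutkosky and Mehta (2020), which Fatkhullin et al. (2023) applied to PG.

**Lower bounds.** Hiding a stationary point at the end of a path goes back to Vavasis (1993). Revealing a chain one link at a time is the method of Carmon et al. (2020) and Arjevani et al. (2023). For MDP interaction, Cesani et al. (2026) prove an $\Omega(\epsilon^{-2})$ bound for a different task, namely global optimality under gradient domination.

**Paper structure.** Section 2 describes the model. Section 3 presents the algorithm and Section 4 the lower bounds. Section 5 lists remaining questions, and Appendix A contains the proofs.

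## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. Positive constants $c,C$, and those in $\mathcal O(\cdot)$, may depend on the fixed quantities $p,H,\gamma,R,G,L,M$ introduced below. They never depend on $\epsilon$ or the dimension $d$. A tilde hides logarithmic factors, and $\epsilon$ is always sufficiently small.

Consider an MDP with horizon $H\ge2$, discount $\gamma\in(0,1)$ and cost $r(s,a)$. A policy $\pi_\theta$, with $\theta\in\mathbb R^d$, induces a density $P_\theta$ on trajectories $\tau=(s_0,a_0,\dots,s_{H-1},a_{H-1})$. The objective is
$$
J(\theta)=\mathbb E_{\tau\sim P_\theta}[\mathcal R(\tau)],\qquad \mathcal R(\tau)=\sum_{h=0}^{H-1}\gamma^h r(s_h,a_h).
$$
As usual, $\pi_\theta(a\mid s)$ is positive and twice continuously differentiable in $\theta$, and we may differentiate under the integral. With $S_\theta=\sum_h\nabla\log\pi_\theta(a_h\mid s_h)$, we have
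$$
\nabla J(\theta)=\mathbb E[\mathcal R S_\theta],\qquad \nabla^2J(\theta)=\mathbb E\big[\mathcal R(\nabla S_\theta+S_\theta S_\theta^{\mathsf T})\big]. \tag{1}
$$

An *algorithm* knows the policy class but not the MDP. Each episode starts from the initial distribution. The algorithm observes all states and costs, and may select actions by any randomized, history-dependent rule. After at most $n$ episodes it returns some $\hat\theta\in\mathbb R^d$. As in Liu et al. (2023), the first-order goal is $\mathbb E\|\nabla J(\hat\theta)\|\le\epsilon$.

## 3 DyVR-PO

### 3.1 Algorithm

**Table 1.** Trajectory complexity, without logarithmic factors. The last four rows are both upper and lower bounds.

| Result | Moment order | Further conditions | Guarantee | Complexity |
|---|---|---|---|---|
| Vanilla PG (Yuan et al.) | $p=2$ | none | FOSP | $\epsilon^{-4}$ |
| DR-SOPO (Liu et al.) | $p=4$ | Lipschitz Hessian, subspace condition | subspace SOSP | $\epsilon^{-7/2}$ |
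| DVR-SOPO (Liu et al.) | $p=4$ | Lipschitz Hessian, subspace condition | subspace SOSP | $\epsilon^{-3}$ |
| This paper | $2\le p<3$ | none | FOSP | $\epsilon^{-2p/(p-1)}$ |
| This paper | $2\le p<3$ | Lipschitz Hessian | FOSP | $\epsilon^{-(9-p)/2}$ |
| This paper | $p\ge3$ | none | FOSP | $\epsilon^{-3}$ |
| This paper | $p\ge3$ | Lipschitz Hessian | SOSP | $\epsilon^{-3}$ |

In this section we take $2\le p\le4$. Larger orders reduce to $p=4$ by Jensen's inequality.

**Gradient differences.** Given $\theta$ and $\theta'$, run one of the two policies, chosen by a fair coin. The trajectory has density $\bar P=(P_\theta+P_{\theta'})/2$. Set
$$
\xi(\theta,\theta')=\mathcal R\,\frac{P_{\theta'}S_{\theta'}-P_\theta S_\theta}{\bar P}.
$$
The transition probabilities cancel in this ratio, and $\mathbb E\,\xi(\theta,\theta')=\nabla J(\theta')-\nabla J(\theta)$.

**Anchors.** Let $\Delta\in[\epsilon,1]$ and $K=\lceil1/(\epsilon\Delta)\rceil$. We estimate the gradient at points $x_0,\dots,x_{K-1}$ with $\|x_k-x_{k-1}\|\le\Delta$. Put
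$$
j_*=\lceil\log_2(1/\Delta)\rceil,\quad \Delta_j=2^j\Delta,\quad Z=\sum_{j=0}^{j_*}\Delta_j^{(p-3)/2},\quad n_j=\big\lceil Z\Delta_j^{(p-1)/2}\epsilon^{-2}\big\rceil .
$$
Let $j\le j_*$ be the largest integer such that $2^j$ divides $k$. Using fresh trajectories, define
$$
g_k=\begin{cases}\text{the mean of } n_{j_*}\text{ copies of }\mathcal RS_{x_k},& j=j_*,\\ g_{k-2^j}+\text{the mean of } n_j\text{ copies of }\xi(x_{k-2^j},x_k),& j<j_*.\end{cases}\tag{2}
$$

**Algorithm 1 (DyVR-PO).** Given $\theta_0$, $\Delta$ and an epoch length $q$, repeat for $t=0,\dots,Kq-1$:

1. Put $k=\lfloor t/q\rfloor$. If $t=kq$, set $x_k=\theta_t$ and compute $g_k$ by (2).
2. Compute $\hat g_t$ by one of the rules below.
3. Update $\theta_{t+1}=\theta_t-(\Delta/q)\,\hat g_t/\|\hat g_t\|$, with no move if $\hat g_t=0$.

Return one of $\theta_0,\dots,\theta_{Kq-1}$ uniformly at random. The three rules are as follows.

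- **Rule A.** Take $q=1$, $\Delta=\epsilon$ and $\hat g_t=g_t$.
- **Rule B** (for $2<p<3$). Take $q=\lceil\epsilon^{-(p-2)/(p-1)}\rceil$ and $\Delta=q\epsilon$. Set $\hat g_{kq}=g_k$. At the other times, add to $\hat g_{t-1}$ the mean of $\lceil q^{2/(p-2)}\rceil$ copies of $\xi(\theta_{t-1},\theta_t)$.
- **Rule C** (for $2\le p<3$ with a Lipschitz Hessian). Take $\Delta=\sqrt\epsilon$, $q=\lceil\Delta^{p-2}\epsilon^{-2}\rceil$ and $\hat g_0=g_0$. For $t\ge1$, set
$$
z_t=\theta_t+(q-1)(\theta_t-\theta_{t-1}),\qquad \hat g_t=(1-q^{-1})\hat g_{t-1}+q^{-1}\big(g_k+\xi(x_k,z_t)\big).
$$

### 3.2 Complexity analysis

**Assumption 3.1.** We have $|r(s,a)|\le R$ for all $s$ and $a$.

**Assumption 3.2 (Moments of order $p$).** For every $\theta$ and $h<H$,
$$
\mathbb E_{\tau\sim P_\theta}\|\nabla\log\pi_\theta(a_h\mid s_h)\|^p\le G^p,\qquad \mathbb E_{\tau\sim P_\theta}\|\nabla^2\log\pi_\theta(a_h\mid s_h)\|^{p/2}\le L^{p/2}.
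$$

**Assumption 3.3.** The Hessian $\nabla^2J$ is $M$-Lipschitz.

Assumptions 3.1 and 3.2 are in force throughout. Assumption 3.3 is used only where stated. For $p<4$ the Hessian estimator in (1) can have infinite variance, but the variance of $\xi$ still decays with the distance when $p>2$.

**Lemma 3.4 (Moments of the difference estimator).** With $\varrho=\|\theta'-\theta\|$,
$$
\mathbb E\|\xi(\theta,\theta')\|^{p/2}\le C\varrho^{p/2},\qquad \mathbb E\|\xi(\theta,\theta')\|^2\le C\varrho^{p-2}.
$$

This explains the threshold. A path of unit length contains $1/\varrho$ segments of length $\varrho$, and each needs about $\varrho^{p-2}\epsilon^{-2}$ samples. Short segments dominate the cost exactly when $p<3$.

**Lemma 3.5 (Anchor estimates).** Suppose each $x_k$ is determined before its batch is drawn. Then $\mathbb E\|g_k-\nabla J(x_k)\|^2\le C\epsilon^2$ for all $k$. The batches use $\mathcal O(\epsilon^{-3}Z^2)$ trajectories in total, where
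$$
Z^2=\begin{cases}\mathcal O(\Delta^{p-3}),&p<3,\\ \mathcal O(\log^2(2/\Delta)),&p=3,\\ \mathcal O(1),&p>3.\end{cases}
$$

**Theorem 3.6 (Sample complexity of DyVR-PO).** Algorithm 1 returns $\hat\theta$ with $\mathbb E\|\nabla J(\hat\theta)\|\le C\epsilon$ using

1. $\mathcal O(\epsilon^{-3})$ trajectories for $p>3$, and $\mathcal O(\epsilon^{-3}\log^2(1/\epsilon))$ for $p=3$, with Rule A;
2. $\mathcal O(\epsilon^{-2p/(p-1)})$ trajectories for $2\le p<3$, with Rule A if $p=2$ and Rule B otherwise;
3. $\mathcal O(\epsilon^{-(9-p)/2})$ trajectories for $2\le p<3$ under Assumption 3.3, with Rule C.

**Corollary 3.7 (Second-order stationarity).** Let $p\ge3$ and let Assumption 3.3 hold. The full-dimensional trust region method with radius $\sqrt\epsilon$ and gradient estimates (2) returns $\hat\theta$ with
$$
\mathbb E\|\nabla J(\hat\theta)\|\le C\epsilon,\qquad \mathbb E\,\lambda_{\min}(\nabla^2J(\hat\theta))\ge-C\sqrt\epsilon,
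$$
using $\mathcal O\big(\epsilon^{-3}(\log^2(1/\epsilon)+\log^{3/2}(2d))\big)$ trajectories.

## 4 Lower Bounds

### 4.1 Hard objective

The objective has a clock coordinate $t$ and several registers that hold passwords. Advancing the clock lowers the objective if the current passwords are correct and raises it otherwise. Each password gives a weak hint about the next one. The accumulated decrease is passed up a binary tree to registers with larger length scales. This keeps the score moments bounded and the dimension small.

Let $T=2^I$ be sufficiently large and let $B=6I$. In this section and its proofs, $\tilde{\mathcal O}$ hides powers of $\log T$.

**Cutoffs.** Let $E(x)=e^{-1/x}$ for $x>0$ and $E(x)=0$ otherwise. Define
$$
\rho(x)=\frac{E(1+x)}{E(1+x)+E(1-x)},\quad w(x)=\rho(3-2|x|),\quad \psi(x)=\int_{-\infty}^x\rho,\quad \phi(x)=1+\frac1{1+x^2}.
$$
The step $\rho$ rises from $0$ to $1$ on $[-1,1]$ and satisfies $\rho(-x)=1-\rho(x)$. The bump $w$ equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. All positive powers of $\rho$, $w$ and $\phi$ are smooth with bounded derivatives. Also $\lambda:=\min_x\sum_{i\in\mathbb Z}\rho'(x-i)>0$.

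**Nodes.** The nodes are the pairs $v=(j,i)$ with $0\le j\le I$ and $1\le i\le T/2^j$. Those with $j=0$ are leaves. An internal node has children $v^-=(j-1,2i-1)$ and $v^+=(j-1,2i)$. Node $v$ has scale $j(v)=j$, date $i2^j$, a password $u_v\in\{\pm1\}^B$, and a local time
$$
s_v=t/2^j-10-i .
$$
We write $U$ for the collection of all passwords.

Each scale has 20 registers in $\mathbb R^B$, and node $(j,i)$ uses register number $i\bmod 20$ of scale $j$. Denote that register by $X_v$ and put $Y_v=X_v/2^j$. Together with $t$, there are $D=1+20(I+1)B$ coordinates. The *gate* and the *mass* of $v$ are
$$
b_v=g(Y_v-u_v),\quad\text{where } g(y)=\prod_{k=1}^Bw(4y_k),\qquad m_v=2^{j+1}\big(\rho(s_v)-\rho(s_{\mathrm{parent}(v)})\big).
$$
For the root, the parent term is omitted. We also use virtual leaves $(0,i)$, with $b_{(0,i)}\equiv1$ for $i\le0$ and $b_{(0,i)}\equiv0$ for $i>T$. They have a local time but no register or mass.

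**Links.** Each node $(j,i)$ has a directed link to each of the following nodes, when they exist:

- itself and its children;
- the nodes $(j+1,i')$ with $7\le i-2i'\le13$;
- the leaves $(0,i-1)$ and $(0,i+1)$, if $j=0$.

We add one link from the virtual leaf $(0,0)$ to $(0,1)$. The links $(0,i)\to(0,i+1)$ are called *forward*. No other link leads to a later date.

**Local function.** Let $\eta=c_1/I$ for a small absolute constant $c_1$. On $\mathbb R^D$, define
$$
\Pi=\sum_{i\ge1}\rho(s_{(0,i)})+\sum_{i\le0}\big(1-\rho(s_{(0,i)})\big)+\sum_{j=0}^I\ \sum_{X\text{ of scale }j}\ \sum_{k=1}^B2^j\psi\big(|X_k|/2^j-3\big),
$$
$$
F=\Pi-\sum_vm_vb_v-\frac\eta B\sum_{v\to v'}2^{j(v)}w(s_v)\,b_v\sum_{k=1}^B\phi(Y_{v',k}-u_{v',k}).\tag{3}
$$
The last sum in $\Pi$ runs over all registers, and we call it the penalty. The function $\Pi$ does not depend on $U$.

**Lemma 4.1 (Stationary points reveal the last password).** There is $c>0$ such that $\|\nabla F\|\le c\eta^2/B$ implies $\operatorname{sign}(X_{(0,T)})=u_{(0,T)}$. Moreover, if a coordinate $y_k$ of $y\in\mathbb R^D$ satisfies $|y_k|\ge Q:=30T$, then $\operatorname{sign}(y_k)\,\partial_kF(y)\ge\min\{1,\lambda\}$.

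**Periodic extension.** The function $F$ is unbounded. To obtain a bounded objective, we take a periodic function and place a copy of $F$ or $-F$ in each of its critical regions.

Let $d=2D-1$. Each $\nu\in\mathbb Z^d$ has either at least $D$ even entries or at least $D$ odd entries. Set $\sigma(\nu)=1$ in the first case and $\sigma(\nu)=-1$ in the second. Let $\mathcal I(\nu)$ list the first $D$ positions with that parity. For $z\in\mathbb R^d$, put $y^\nu=z-10Q\nu$, and let $\chi(y)=\prod_{k=1}^dw(y_k/(2Q))$. The functions $z\mapsto\chi(y^\nu)$ have disjoint supports.

Let $\omega$ be the even, $20Q$-periodic function with $\omega(0)=0$ and
$$
\omega'(x)=K_0\,\rho(2x/Q-3)\,\rho(17-2x/Q),\qquad 0\le x\le10Q .
$$
Define
$$
\bar F(z)=\sum_{k=1}^d\omega(z_k)+\sum_{\nu\in\mathbb Z^d}\sigma(\nu)\,\chi(y^\nu)\,F\big(y^\nu_{\mathcal I(\nu)}\big).\tag{4}
$$
Here $K_0$ is one plus the supremum, over all $z$ and $U$, of the gradient norm of the second sum.

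**Features.** We now separate the known functions from the unknown coefficients. For $\sigma,\zeta\in\{\pm1\}$, $u\in\{\pm1\}^B$ and $k\le B$, introduce the following indices.

| Index $a$ | Local feature $f_a^{\rm loc}$ | Coefficient $\beta_a$ |
|---|---|---|
| $(\sigma,v,u)$, for a node $v$ | $m_v\,g(Y_v-u)$ | $\sigma\mathbf 1\{u=u_v\}$ |
| $(\sigma,v,u,v',k,\zeta)$, for a link $v\to v'$ | $\frac\eta B2^{j(v)}w(s_v)g(Y_v-u)\phi(Y_{v',k}-\zeta)$ | $\sigma\mathbf 1\{u=u_v,\ \zeta=u_{v',k}\}$ |

For the link from $(0,0)$, the entry $u$ is a dummy symbol that counts as correct, and the factor $g$ is $1$. Set
$$
f_a(z)=\sum_{\nu:\,\sigma(\nu)=\sigma}\chi(y^\nu)f_a^{\rm loc}\big(y^\nu_{\mathcal I(\nu)}\big).
$$
Let $\bar\Pi$ be the right side of (4) with $\Pi$ in place of $F$. Add one more index $*$, with $f_*=1+\sup\bar\Pi-\bar\Pi$ and $\beta_*=1$. Then
$$
\bar F=\text{constant}-\sum_a\beta_af_a,\tag{5}
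$$
and every $f_a$ is nonnegative and independent of $U$. Let $\mathcal A_2$ contain the indices of forward links, and let $\mathcal A_1$ contain all the others.

**Lemma 4.2 (Properties of the hard objective).** There is $\Lambda=\tilde{\mathcal O}(1)$ such that the following hold for all $U$ and $z$.

(a) $\sum_{a\in\mathcal A_1}f_a\le\Lambda T$ and $\sum_{a\in\mathcal A_2}f_a\le\Lambda$.

(b) $\sum_{a:f_a>0}\big(f_a^{1-p}\|\nabla f_a\|^p+f_a^{1-p/2}\|\nabla^2f_a\|^{p/2}\big)\le\Lambda$. Where $f_a=0$, its gradient and Hessian vanish.

(c) $\nabla^2\bar F$ is $\Lambda$-Lipschitz.

(d) There is a map $\operatorname{dec}$, independent of $U$, such that $\|\nabla\bar F(z)\|\le1/\Lambda$ implies $\operatorname{dec}(z)=u_{(0,T)}$.

### 4.2 Complexity analysis

Fix $\delta\in[1/T,1/2]$ and put $\ell=C_1\delta^{1/p}$ for a large constant $C_1$. The MDP starts in state $2$ with probability $\delta$ and in state $1$ otherwise. The actions in state $s\in\{1,2\}$ are $\mathcal A_s$ and a null action, which has coefficient $\beta=0$. The policy class is
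$$
\pi_\theta(a\mid s)=\frac1{4|\mathcal A_s|}+\frac{f_a(\theta/\ell)}{A_s}\quad(a\in\mathcal A_s),\qquad A_1=4\Lambda T,\quad A_2=4\Lambda .
$$
The null action receives the remaining probability, which is at least $1/2$ by Lemma 4.2(a).

Action $a$ in state $s$ has zero cost. It leads to a state in $\{+,-\}$, with probabilities $(1-\mu_s\beta_a)/2$ and $(1+\mu_s\beta_a)/2$ respectively, where
$$
\mu_1=\frac1{2(1-\delta)}\le1,\qquad \mu_2=\frac1{2T\delta}\le\frac12 .
$$
The states $\pm$ have one action and cost $\pm R$. They lead to an absorbing state with one action and zero cost. If a common action set is desired, the null action and the single actions can be split into equally likely copies. By (5),
$$
J(\theta)=\text{constant}+\frac{\gamma R}{8\Lambda T}\,\bar F(\theta/\ell).\tag{6}
$$

**Lemma 4.3 (Admissibility).** For $C_1$ large enough, these instances satisfy Assumptions 3.1 and 3.2. If $T\delta^{3/p}\ge1$, they also satisfy Assumption 3.3.

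**Lemma 4.4 (The last password is hard to find).** Let the passwords be independent and uniform. An algorithm that uses $n\le\delta T^3/5$ episodes identifies $u_{(0,T)}$ with probability at most $1/5$.

**Theorem 4.5 (Lower bounds).** Fix $p\ge2$, $H\ge2$, $\gamma\in(0,1)$ and $R,G,L,M>0$. Put
$$
\alpha_p=\max\Big\{3,\frac{2p}{p-1}\Big\},\qquad \alpha_p^M=\max\Big\{3,\frac{9-p}2\Big\}.
$$
For every sufficiently small $\epsilon$, there is a policy class with $d=\mathcal O(\log^2(1/\epsilon))$ and a family of five-state MDPs with finitely many actions, all satisfying Assumptions 3.1 and 3.2, with the following property. For every algorithm that uses at most $\epsilon^{-\alpha_p}/\log^C(1/\epsilon)$ trajectories, some MDP in the family has
$$
\Pr\big(\|\nabla J(\hat\theta)\|>\epsilon\big)\ge4/5 .
$$
The same statement holds with $\alpha_p^M$ in place of $\alpha_p$ for a family that also satisfies Assumption 3.3.

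Applying Theorem 3.6 with accuracy $\epsilon/C$ and Theorem 4.5 with accuracy $2\epsilon$ gives the minimax rates.

**Corollary 4.6 (Minimax sample complexity).** The minimax number of trajectories needed for $\mathbb E\|\nabla J(\hat\theta)\|\le\epsilon$, over all policy classes and dimensions, is $\tilde\Theta(\epsilon^{-\alpha_p})$ under Assumptions 3.1–3.2. It is $\tilde\Theta(\epsilon^{-\alpha_p^M})$ under Assumptions 3.1–3.3. In both cases it is $\tilde{\mathcal O}(\epsilon^{-3})$ if and only if $p\ge3$.

**Remark 4.7.** Assumption 3.2 averages over trajectories. One may instead require it conditionally on every state, which leaves our upper bounds valid. The lower bounds then hold for algorithms that collect their data with policies in the class. To see this, merge states $1$ and $2$, and let the action be the pair $(s,a)$, where the policy draws $s$ with the fixed probabilities $1-\delta$ and $\delta$. The scores, the objective and the observations are unchanged.

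## 5 Discussion

The moment orders $(4,2)$ of Liu et al. (2023) can be lowered to $(3,3/2)$ at a logarithmic cost. Lowering them further along the scale $(p,p/2)$ increases the exponent for every algorithm. A Lipschitz Hessian improves the first-order exponent precisely when $p<3$. Since the lower bounds concern only the gradient norm, they also apply to SOSPs and subspace SOSPs.

We have not determined the logarithmic factors or the dependence on the horizon. The lower bounds do not cover a simulator that can start from a chosen state. Corollary 3.7 uses a full-dimensional subproblem, and we make no claim about the two-dimensional subproblem of DVR-SOPO.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan (2020). Second-order information in non-convex stochastic optimization: power and limitations. *COLT*.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.
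- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah (2023). Faster rates of convergence to stationary points in differentially private optimization. *ICML*.
- H. Asi, V. Feldman, T. Koren, K. Talwar (2021). Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML*.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2020). Lower bounds for finding stationary points I. *Mathematical Programming*.
- L. Cesani, M. Papini, M. Restelli (2026). Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692.
- A. Cutkosky, H. Mehta (2020). Momentum improves normalized SGD. *ICML*.
- I. Fatkhullin, A. Barakat, A. Kireeva, N. He (2023). Stochastic policy gradient methods: improved sample complexity for Fisher-non-degenerate policies. arXiv:2302.01734.
- A. Fradin, A. Sadiev, L. Condat, P. Richtárik (2025). Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. arXiv:2512.18713.
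- M. Giles (2008). Multilevel Monte Carlo path simulation. *Operations Research*.
- J. Liu, C. Xie, Q. Deng, D. Ge, Y. Ye (2023). Stochastic dimension-reduced second-order methods for policy optimization. arXiv:2301.12174.
- J. Nocedal, S. Wright (2006). *Numerical Optimization*, 2nd edition. Springer.
- A. Owen, Y. Zhou (2000). Safe and effective importance sampling. *Journal of the American Statistical Association*.
- G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli (2026). Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165.
- A. Sadiev, P. Richtárik, I. Fatkhullin (2025). Second-order optimization under heavy-tailed noise: Hessian clipping and sample complexity limits. arXiv:2510.10690.
- Z. Shen, A. Ribeiro, H. Hassani, H. Qian, C. Mi (2019). Hessian aided policy gradient. *ICML*.
- J. Tropp (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*.
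- S. Vavasis (1993). Black-box complexity of local minimization. *SIAM Journal on Optimization*.
- R. Williams (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*.
- P. Xu, F. Gao, Q. Gu (2020). Sample efficient policy gradient methods with recursive variance reduction. *ICLR*.
- R. Yuan, R. Gower, A. Lazaric (2022). A general sample complexity analysis of vanilla policy gradient. *AISTATS*.

## Appendix A: Detailed proofs

### A.1 Proof of Lemma 3.4

Minkowski's inequality gives $\mathbb E\|S_\theta\|^p\le(HG)^p$ and $\mathbb E\|\nabla S_\theta\|^{p/2}\le(HL)^{p/2}$. Since $P_\theta,P_{\theta'}\le2\bar P$ and $|\mathcal R|\le HR$, it follows that
$$
\mathbb E\|\xi\|^p\le C.\tag{7}
$$

Put $y=P_\theta^{1/p}$ and $f=y^2S_\theta$, and use primes for the values at $\theta'$. Along the segment with velocity $v=\theta'-\theta$,
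$$
\dot y=\tfrac1p\,y\langle S,v\rangle,\qquad \dot f=y^2\big(\nabla S\,v+\tfrac2pS\langle S,v\rangle\big).
$$
Take $L^k$ norms with respect to the base measure on trajectories. Integrating along the segment gives
$$
\|y'-y\|_{L^p}\le C\varrho,\qquad\|f'-f\|_{L^{p/2}}\le C\varrho .\tag{8}
$$

Consider a trajectory with $y\le y'$. Since $PS=y^{p-2}f$,
$$
P'S'-PS=y'^{\,p-2}(f'-f)+(y'^{\,p-2}-y^{p-2})f .
$$
For $0<x\le1$ and $2\le p\le4$ we have $1-x^{p-2}\le2(1-x)$. Taking $x=y/y'$ yields
$$
\|P'S'-PS\|\le y'^{\,p-2}\big(\|f'-f\|+2(y'-y)\,y\|S\|\big).
$$
Also $\bar P^{1-2/p}\ge y'^{\,p-2}/2$. The case $y>y'$ is symmetric, so for every trajectory
$$
\bar P^{2/p}\|\xi\|\le2HR\Big(\|f'-f\|+2|y'-y|\big(y\|S\|+y'\|S'\|\big)\Big).
$$
The $L^p$ norms of $yS$ and $y'S'$ are at most $HG$. Hölder's inequality and (8) therefore give $\mathbb E\|\xi\|^{p/2}\le C\varrho^{p/2}$. A second use of Hölder's inequality, with (7), gives
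$$
\mathbb E\|\xi\|^2\le\big(\mathbb E\|\xi\|^{p/2}\big)^{(2p-4)/p}\big(\mathbb E\|\xi\|^p\big)^{(4-p)/p}\le C\varrho^{p-2}.\qquad\square
$$

### A.2 Proof of Lemma 3.5

Unroll (2). The level $j$ strictly increases at each step, so $g_k-\nabla J(x_k)$ is a sum of at most one centered batch error per level. Which batches occur depends only on $k$. Each error has zero mean conditionally on the earlier data, so the errors are orthogonal.

By Lemma 3.4, an error at level $j<j_*$ has second moment at most $C\Delta_j^{p-2}/n_j$. The same bound holds at level $j_*$, because $\mathbb E\|\mathcal RS_\theta\|^2\le C$ and $\Delta_{j_*}\ge1$. Hence
$$
\mathbb E\|g_k-\nabla J(x_k)\|^2\le\frac{C\epsilon^2}Z\sum_j\Delta_j^{(p-3)/2}=C\epsilon^2 .
$$

Level $j$ is used at most $K/2^j+1\le C/(\epsilon\Delta_j)$ times. Since $Z\Delta_j^{(p-1)/2}\epsilon^{-2}\ge\Delta_j^{p-2}\epsilon^{-2}\ge1$, rounding at most doubles $n_j$. The total cost is thus at most $C\epsilon^{-3}Z\sum_j\Delta_j^{(p-3)/2}=C\epsilon^{-3}Z^2$. The bounds on $Z$ follow by summing the geometric series. $\square$

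### A.3 Proof of Theorem 3.6

Let $e_t=\hat g_t-\nabla J(\theta_t)$. Under each rule, the step length $\Delta/q$ is at most $\epsilon$. The first bound of Lemma 3.4 shows that $\nabla J$ is $C$-Lipschitz. Therefore
$$
J(\theta_{t+1})\le J(\theta_t)-\frac\Delta q\big(\|\nabla J(\theta_t)\|-2\|e_t\|-C\epsilon\big).
$$
Summing over $t$, and using $|J|\le HR$ and $K\Delta\ge1/\epsilon$, gives
$$
\mathbb E\|\nabla J(\hat\theta)\|\le C\epsilon+2\max_t\mathbb E\|e_t\|.
$$
It remains to show $\mathbb E\|e_t\|\le C\epsilon$ and to count the trajectories.

*Rule A.* Both follow from Lemma 3.5 with $\Delta=\epsilon$.

*Rule B.* Let $s=p/2\in(1,2)$ and $n=\lceil q^{1/(s-1)}\rceil$. In Euclidean space,
$$
\|x+y\|^s\le\|x\|^s+s\|x\|^{s-2}\langle x,y\rangle+2\|y\|^s .
$$
Consequently, martingale differences $V_i$ satisfy the von Bahr–Esseen inequality $\mathbb E\|\sum V_i\|^s\le2\sum\mathbb E\|V_i\|^s$.

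The error $e_t$ is an anchor error plus at most $qn$ martingale differences. By Lemma 3.4, each difference has $s$-th moment at most $(C\epsilon/n)^s$. Thus
$$
\mathbb E\|e_t\|\le C\epsilon+C\epsilon\,(qn^{1-s})^{1/s}\le C\epsilon .
$$
The inner batches cost $Kqn=\mathcal O(\epsilon^{-2-2/(p-1)})$ trajectories. Since $\Delta\asymp\epsilon^{1/(p-1)}$, the anchors cost $\mathcal O(\epsilon^{-3-(3-p)/(p-1)})$. Both are $\mathcal O(\epsilon^{-2p/(p-1)})$.

*Rule C.* We have $\theta_t=(1-q^{-1})\theta_{t-1}+q^{-1}z_t$ and $\|z_t-\theta_t\|\le\Delta$. Define
$$
B_t=(1-q^{-1})\nabla J(\theta_{t-1})+q^{-1}\nabla J(z_t)-\nabla J(\theta_t).
$$
In the Taylor expansion at $\theta_t$ the linear terms cancel, so
$$
\|B_t\|\le\frac M2\Big(\frac{\Delta^2}{q^2}+\frac{\Delta^2}q\Big)\le\frac{M\epsilon}q .
$$
Let $V_t$ be $\xi(x_k,z_t)$ minus its conditional mean. Since $\|z_t-x_k\|\le2\Delta$, we have $\mathbb E\|V_t\|^2\le C\Delta^{p-2}$. The error satisfies
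$$
e_t=(1-q^{-1})e_{t-1}+q^{-1}\big(g_k-\nabla J(x_k)\big)+q^{-1}V_t+B_t .
$$
Unroll this recursion. The anchor errors, including $e_0$, form a convex combination and contribute at most $C\epsilon$ in expectation. The $V_t$ are orthogonal, and their weighted sum has second moment at most $C\Delta^{p-2}/q\le C\epsilon^2$. The $B_t$ contribute at most $M\epsilon$. Hence $\mathbb E\|e_t\|\le C\epsilon$.

The anchors and the $Kq$ inner samples each cost $\mathcal O(\epsilon^{-3}\Delta^{p-3})=\mathcal O(\epsilon^{-(9-p)/2})$ trajectories. $\square$

### A.4 Proof of Corollary 3.7

It suffices to take $p=3$. Set $\Delta=\sqrt\epsilon$ and $K=\lceil\epsilon^{-3/2}\rceil$. At $x_k$, let $H_k$ be the mean of $n=\lceil(\log(2d)/\epsilon)^{3/2}\rceil$ independent copies $W_i$ of the symmetric Hessian estimator in (1). These satisfy $\mathbb E\|W_i\|^{3/2}\le C$.

For fixed symmetric matrices and independent uniform signs $\varsigma_i$, Tropp (2015, Theorem 4.1.1) gives
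$$
\mathbb E\Big\|\sum\varsigma_iW_i\Big\|\le\sqrt{2\log(2d)}\,\Big\|\sum W_i^2\Big\|^{1/2}.
$$
We combine this with symmetrization and the bound $\|\sum W_i^2\|^{1/2}\le(\sum\|W_i\|^{3/2})^{2/3}$. For $E_k=\|H_k-\nabla^2J(x_k)\|$, we obtain
$$
\mathbb E E_k\le C\sqrt{\log(2d)}\,n^{-1/3}\le C\Delta .
$$
For $e_k=\|g_k-\nabla J(x_k)\|$, Lemma 3.5 gives $\mathbb Ee_k\le C\Delta^2$.

The rest follows the trust region argument of Liu et al. (2023). Let $d_k$ minimize $g_k^{\mathsf T}x+\frac12x^{\mathsf T}H_kx$ over $\|x\|\le\Delta$, and put $x_{k+1}=x_k+d_k$. By Nocedal and Wright (2006, Theorem 4.1), there is $\lambda_k\ge0$ with
$$
(H_k+\lambda_k\mathrm{Id})d_k=-g_k,\qquad H_k+\lambda_k\mathrm{Id}\succeq0,\qquad\lambda_k(\Delta-\|d_k\|)=0 .
$$
The model value at $d_k$ is therefore at most $-\lambda_k\Delta^2/2$, and
$$
J(x_{k+1})-J(x_k)\le-\tfrac12\lambda_k\Delta^2+\Delta e_k+\tfrac12\Delta^2E_k+\tfrac M6\Delta^3 .
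$$
Summing and using $K\ge\Delta^{-3}$ gives $K^{-1}\sum_k\mathbb E\lambda_k\le C\Delta$. Moreover,
$$
\|\nabla J(x_{k+1})\|\le\lambda_k\Delta+e_k+\Delta E_k+\tfrac M2\Delta^2,\qquad\lambda_{\min}(\nabla^2J(x_{k+1}))\ge-\lambda_k-E_k-M\Delta .
$$
A uniform choice of $\hat\theta$ from $x_1,\dots,x_K$ proves both guarantees. The cost is $Kn$ plus the cost in Lemma 3.5. $\square$

### A.5 Proof of Lemma 4.1

*Step 1: nodes that share a register do not interact.* If $v'$ is a child of $v$, then $s_{v'}$ equals $2s_v+10$ or $2s_v+11$. Hence $\rho(s_v)>0$ implies $\rho(s_{v'})=1$, and
$$
m_{v'}=2^{j(v')+1}\rho(s_{v'})\rho(-s_v)\ge0 .\tag{9}
$$
This mass vanishes unless $-1<s_{v'}<13$.

The term of a link $v\to v'$ vanishes unless $|s_v|<2$. In that case $6<s_{v'}<15$ if $v'$ is a child of $v$, and $|s_{v'}|<3$ otherwise. For a link $(j,i)\to(j+1,i')$, the latter follows from the identity
$$
i-2i'=10+2s_{v'}-s_v .\tag{10}
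$$
Thus a non-root node $v$ occurs in (3) only while $-3<s_v<15$. The local times of nodes that share a register differ by at least 20, and the root shares its register with no other node. At any fixed $t$, each register is therefore used by at most one node.

*Step 2: a link forces the password of its target.* Assume from now on that $\|\nabla F\|\le c\eta^2/B$. Call $v$ *current* if $-1\le s_v<1$, and *on* if $b_v\ge\eta$. We claim:
$$
\text{if } v \text{ is current and on, and } v\to v',\text{ then } b_{v'}=1.\tag{11}
$$
Fix $k$ and write $x=Y_{v',k}-u_{v',k}$. By Step 1, this coordinate enters $F$ only through the penalty and the factors $w(4x)$ and $\phi(x)$. These factors are nonnegative and nonincreasing in $|x|$, and they occur in products with nonpositive coefficients. The penalty vanishes for $|Y_{v',k}|\le2$ and is nondecreasing in $|Y_{v',k}|$. So every term contributes a nonnegative amount to $\operatorname{sign}(x)\,\partial F/\partial X_{v',k}$.

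If $|Y_{v',k}|\ge4$, the penalty contributes $1$. If $|Y_{v',k}|<4$ and $|x|>1/4$, then $|x|<5$, and the link contributes at least
$$
\frac\eta B\,2^{j(v)-j(v')}\,b_v\,|\phi'(x)|\ge\frac{\eta^2}{2B}\min_{[1/4,5]}|\phi'| .
$$
For small $c$, both cases contradict the gradient bound. Hence $|x|\le1/4$ for every $k$, which proves (11).

*Step 3: the clock derivative.* At each scale, only a bounded number of links have $w'(s_v)\ne0$. Differentiating (3) gives
$$
\partial_tF=\sum_{i\in\mathbb Z}\rho'(s_{(0,i)})\big(1-2b_{(0,i)}\big)+\sum_{v\text{ internal}}\rho'(s_v)\big(b_{v^-}+b_{v^+}-2b_v\big)+\mathcal O(\eta I),\tag{12}
$$
with an absolute constant in the last term. Only current nodes contribute to the two sums, and there are at most two at each scale. The current leaves, possibly virtual, are $(0,i_0)$ and $(0,i_0+1)$, where $i_0=\lfloor t\rfloor-10$.

Suppose first that neither current leaf is on. The first sum is then at least $\lambda(1-2\eta)$. If a current internal node is on, both its children have gate $1$ by (11), so its term is nonnegative. If it is not on, its term is at least $-2\eta\max\rho'$. Hence $\partial_tF\ge\lambda-C\eta I\ge\lambda/2$ for small $c_1$, a contradiction.

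Suppose next that a current leaf is on and $i_0\le T-1$. Then both current leaves have gate $1$. This holds by definition if $i_0<0$, and by (11) otherwise. We show by induction on the scale that every current node has gate $1$.

Let $v'=(j+1,i')$ be current, and put $i=\lfloor t/2^j\rfloor-10$ and $v=(j,i)$. Then $s_v\in[0,1)$, and (10) gives $7\le i-2i'\le13$. In particular $i\ge1$. Also $t<T+10$ gives $i\le T/2^j$. So $v$ is a current node with a link to $v'$. By induction $b_v=1$, and (11) gives $b_{v'}=1$.

By (11), the children of current nodes also have gate $1$. The second sum in (12) therefore vanishes, and $\partial_tF\le-\lambda+C\eta I\le-\lambda/2$. This is again a contradiction.

The remaining case is that a current leaf is on and $i_0\ge T$. That leaf must be $(0,T)$. Since $b_{(0,T)}>0$, we conclude that $\operatorname{sign}(X_{(0,T)})=u_{(0,T)}$.

*Step 4: large coordinates.* This step does not use the gradient bound. If a register coordinate has absolute value at least $Q$, its rescaled absolute value is at least $30$. The sign argument in Step 2 then gives an outward derivative of at least $1$. If $|t|\ge Q$, all masses and link weights are locally constant in $t$. Hence $\operatorname{sign}(t)\,\partial_tF=\operatorname{sign}(t)\,\partial_t\Pi\ge\lambda$. $\square$

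### A.6 Proof of Lemma 4.2

By Step 1 of A.5, only $\mathcal O(1)$ masses and link weights per scale are nonzero at a given $t$. For each node, at most one $u$ has $g(Y_v-u)\ne0$. So only $\mathcal O(B)$ features per scale are nonzero at any point, and their sum at scale $j$ is $\mathcal O(2^j)$.

Let $\kappa=\lceil p\rceil+1$. By (9) and the choice of cutoffs, a feature of scale $j$ can be written near any point as $f_a=A\varphi^\kappa$, with a constant $A\le2^{j+1}$. Here $\varphi$ is a product of $\mathcal O(d)$ smooth functions of one coordinate, each with length scale at least $c2^j$. Thus
$$
0\le\varphi\le2,\qquad\|\nabla^k\varphi\|=\tilde{\mathcal O}(2^{-jk})\quad(k=1,2,3).
$$
It follows that the derivatives of $f_a$ of orders one to three are $\tilde{\mathcal O}(1)$. Since $\kappa\ge3$, the first two vanish where $f_a=0$. Where $f_a>0$, its summand in (b) is at most
$$
CA\varphi^{\kappa-p}\big(\|\nabla\varphi\|^2+\varphi\|\nabla^2\varphi\|\big)^{p/2}=\tilde{\mathcal O}(2^{j(1-p)})=\tilde{\mathcal O}(1).
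$$

On the support of $\chi$ we have $|\Pi|=\tilde{\mathcal O}(T)$. For $k=1,2,3$ we also have $\|\nabla^k\Pi\|=\tilde{\mathcal O}(1)$ and $\|\nabla^k\chi\|=\tilde{\mathcal O}(T^{-k})$. Together with the feature bounds, this gives $K_0=\tilde{\mathcal O}(1)$. Hence $1\le f_*=\tilde{\mathcal O}(T)$, and the derivatives of $f_*$ of orders one to three are $\tilde{\mathcal O}(1)$. Summing over the nonzero features proves (a), (b) and (c). The second bound in (a) uses the fact that forward links have scale $0$.

For (d), enlarge $\Lambda$ so that $1/\Lambda<\min\{1,\lambda,c\eta^2/B\}$, and suppose $\|\nabla\bar F(z)\|\le1/\Lambda$. If some $z_k$ were at distance at least $2Q$ from $10Q\mathbb Z$, then $|\omega'(z_k)|=K_0$, and so $|\partial_k\bar F(z)|\ge1$. Hence there is $\nu$ with $\|y^\nu\|_\infty<2Q$, and the corresponding cutoff equals $1$ near $z$.

For $k\in\mathcal I(\nu)$, the parity of $\nu_k$ gives $\sigma(\nu)\operatorname{sign}(y_k^\nu)\,\omega'(z_k)\ge0$. If $|y^\nu_k|\ge Q$, the second part of Lemma 4.1 would then give $|\partial_k\bar F(z)|\ge\min\{1,\lambda\}$. So $|y^\nu_k|<Q$, and hence $\omega'(z_k)=0$, for every $k\in\mathcal I(\nu)$.

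It follows that $\|\nabla F(y^\nu_{\mathcal I(\nu)})\|\le1/\Lambda$, and the first part of Lemma 4.1 applies. The map $\operatorname{dec}$ finds the nearest lattice point $10Q\nu$ and reads the signs in the register of $(0,T)$ within $y^\nu_{\mathcal I(\nu)}$. $\square$

### A.7 Proof of Lemma 4.3

The costs are bounded by $R$. Fix $s\in\{1,2\}$ and write $\pi_a=\pi_\theta(a\mid s)$. Since $\pi_a\ge f_a/A_s$ and $p\ge2$, Lemma 4.2(b) gives
$$
\sum_{a\in\mathcal A_s}\Big(\pi_a^{1-p}\|\nabla\pi_a\|^p+\pi_a^{1-p/2}\|\nabla^2\pi_a\|^{p/2}\Big)\le\frac\Lambda{A_s\ell^p}.
$$
The null action has probability at least $1/2$, and its derivatives are minus the sums of the others. For $k\ge1$ and vectors or matrices $V_a$, Jensen's inequality gives $\|\sum_aV_a\|^k\le\sum_a\pi_a^{1-k}\|V_a\|^k$. Including the null action therefore changes the bound by at most a constant factor.

Now use $\nabla^2\log\pi_a=\nabla^2\pi_a/\pi_a-\nabla\pi_a\nabla\pi_a^{\mathsf T}/\pi_a^2$ and average over the initial state. At $h=0$, both moments in Assumption 3.2 are at most
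$$
C\ell^{-p}(1/T+\delta)\le2CC_1^{-p}.
$$
At later times they are zero. So the assumption holds for large $C_1$.

By (6) and Lemma 4.2(c), the Lipschitz constant of $\nabla^2J$ is at most $R/(T\ell^3)=R/(C_1^3T\delta^{3/p})$. This is at most $M$ when $T\delta^{3/p}\ge1$ and $C_1$ is large. $\square$

### A.8 Proof of Lemma 4.4

Put $n_*=\lfloor\mu_2^{-2}\rfloor\ge2T^2\delta^2$. We give the algorithm extra information. After the $(kn_*)$-th episode that starts in state $2$, we announce the passwords of all nodes with date $k$. The virtual leaf $(0,0)$ counts as announced from the start.

The algorithm cannot affect the initial states. By Markov's inequality, $u_{(0,T)}$ is announced with probability at most $n\delta/(Tn_*)\le1/10$.

Every action other than $*$ and the null action contains a pair $(v,u)$. Call it a *guess* for $v$ if $v$ has not yet been announced. The final answer also counts as a guess for $(0,T)$ if that node is unannounced. It suffices to show that some guess is correct with probability at most $1/10$.

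An incorrect guess has $\beta_a=0$, so its next state is a fair coin. Consider the modified experiment in which every guess is answered by a fair coin. The two experiments can be coupled to agree until the first correct guess is made. We may therefore work in the modified one.

Fix a node $v$, all other passwords, and the algorithm's random seed. Let $\mathbb P_u$ be the law of the transcript before the announcement of $v$, given $u_v=u$. In this transcript, a transition can depend on $u$ only if its action belongs to a link $v_0\to v$ with $v_0$ already announced. Such a link leads to a later date, so it is forward. Its action is available only in state $2$, and the episode lies between the announcements of two consecutive dates. There are at most $n_*$ such episodes.

Let $\mathbb P_0$ be the law obtained by answering these episodes with fair coins as well. It does not depend on $u$. Under $\mathbb P_0$, each such episode multiplies the likelihood ratio $d\mathbb P_u/d\mathbb P_0$ by $1+x$ or $1-x$ with equal probability. Here $x$ is determined by $u$ and the past, and $|x|\le\mu_2$. Consequently,
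$$
\mathbb E_0\Big(\frac{d\mathbb P_u}{d\mathbb P_0}\Big)^2\le(1+\mu_2^2)^{n_*}\le e .
$$

Let $\mathcal E_u$ be the event that $u$ is guessed for $v$. There are at most $n+1\le T^3$ guesses, so $\sum_u\mathbb P_0(\mathcal E_u)\le T^3$. The Cauchy–Schwarz and Jensen inequalities, with $2^B=T^6$, give
$$
2^{-B}\sum_u\mathbb P_u(\mathcal E_u)\le2^{-B}\sum_u\sqrt{e\,\mathbb P_0(\mathcal E_u)}\le\sqrt{e\,T^32^{-B}}=\sqrt e\,T^{-3/2}.
$$
There are fewer than $2T$ nodes. So some guess is correct with probability at most $2\sqrt{e/T}$, which is at most $1/10$ for large $T$. $\square$

### A.9 Proof of Theorem 4.5

Put
$$
\epsilon_T=\frac{\gamma R}{8C_1\Lambda^2\,T\delta^{1/p}} .
$$
By (6) and Lemma 4.2(d), $\|\nabla J(\hat\theta)\|\le\epsilon_T$ implies $\operatorname{dec}(\hat\theta/\ell)=u_{(0,T)}$. For an algorithm with at most $\delta T^3/5$ episodes, Lemma 4.4 bounds the probability of this event by $1/5$, on average over $U$. The same bound therefore holds for some fixed $U$.

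We use three choices of $\delta$.

| Range | $\delta$ | $T\delta^{1/p}$ | $\delta T^3$ | Assumption 3.3 |
|---|---|---|---|---|
| $2\le p<3$ | $1/T$ | $T^{(p-1)/p}$ | $T^2$ | not required |
| $2\le p<3$ | $T^{-p/3}$ | $T^{2/3}$ | $T^{(9-p)/3}$ | holds |
| $p\ge3$ | $1/2$ | $2^{-1/p}T$ | $T^3/2$ | holds |

For large $T$, each choice lies in $[1/T,1/2]$, and Lemma 4.3 verifies the assumptions. Given $\epsilon$, let $T$ be the largest power of two with $\epsilon_T\ge\epsilon$. Then $\log T=\Theta(\log(1/\epsilon))$ and $T\delta^{1/p}=\tilde\Theta(1/\epsilon)$. In the three rows, $\delta T^3$ is respectively
$$
\tilde\Theta\big(\epsilon^{-2p/(p-1)}\big),\qquad\tilde\Theta\big(\epsilon^{-(9-p)/2}\big),\qquad\tilde\Theta\big(\epsilon^{-3}\big).
$$
Finally, $d=2D-1=\mathcal O(\log^2T)=\mathcal O(\log^2(1/\epsilon))$. $\square$
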